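# Lower bounds for the global relaxation-based LP–Newton method in support vector classification with feature selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperparameters of a support vector classifier with feature bounds can be selected by writing cross-validation as a mathematical program with equilibrium constraints. The GRLPN method of Qian, Li and Zemkoho relaxes this program with a parameter $\tau$ and applies the LP–Newton method to the KKT system of the relaxation. We show that a small KKT residual obstructs the correction of misclassified points.

For every data set of $\ell$ points, suppose that $\tau$ plus the residual is at most $h\le 1/(4\ell)$. Then correcting a point that the iterate counts as an error takes at least $1/(16\ell h)$ linear programs, less the current value of one multiplier. If $\tau$ and the ratio of the residual to $\tau$ are below instance-dependent constants, the inner loop never corrects such a point.

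We also construct instances on which, for small $\tau$, every KKT point of the relaxation is a global minimizer with value zero. Yet for 99% of the initial hyperparameters, with a natural choice of the other starting values, the inner loop keeps a cross-validation error above 99% and a residual of order $\tau$ forever. Finally, on 33 fixed data points with bounds depending on $\tau$, the complete method needs $\Omega(1/\tau)$ linear programs to reach residual $\tau^2$, from every start with bounded multipliers and under every relaxation schedule.

## 1 Introduction

The accuracy of support vector classification (SVC) depends on its hyperparameters, which are usually chosen by cross-validation. When each feature has its own bound, grid search is impractical, and it is natural to treat the selection as a bilevel program. Kunapuli et al. [2] transformed this program into a mathematical program with equilibrium constraints (MPEC). They counted errors by the complementarity formulation of Mangasarian [3], which is known to have an abundance of stationary points.

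A standard tool for MPECs is the global relaxation of Scholtes [4]. Under a suitable constraint qualification, its KKT points accumulate at C-stationary points [5], even when they are computed with a sufficiently small error [6]. The relaxation was applied to SVC in [7], and the relevant constraint qualifications were studied further in [8]. These convergence results take the solution of the relaxed subproblems for granted. A Newton method for a smoothed formulation, which we do not consider, appears in [9].

Qian, Li and Zemkoho [1] specify the subproblem solver. Their method, GRLPN, applies the globalized LP–Newton method [10, 11] to the KKT system of each relaxation. They prove local quadratic convergence of this inner loop under a rank condition. Under a constraint qualification, they also prove C-stationarity of limits, provided that the inner loops reach tolerances $\epsilon_k=O(\tau_k^2)$. This leaves two questions. (a) Can the inner loop be guaranteed to reach these tolerances? (b) How much work does it need to lower the cross-validation error?

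The global theory of the LP–Newton method gives only stationarity properties of the residual [11, 12]. Particular problems on which other Newton-type methods fail are well known [13, 14], also among MPECs [15]. We are not aware of earlier lower bounds for the relaxed SVC problem. The obstruction found here comes from the relaxed error count itself. A point with margin $r<-\tau$ has relaxed loss $1-\tau/|r|$, whose slope grows in magnitude as the point approaches the decision boundary. Progress in the objective therefore tends to raise the residual, which the line search forbids.

Our contributions are as follows.

Firstly, for arbitrary data, we bound from below the work needed to correct one validation point once $\tau$ and the residual are small (Theorem 1 and Proposition 1). For small $\tau$ and a residual below an instance-dependent multiple of $\tau$, the inner loop cannot make the correction at all (Theorem 2).

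Secondly, we answer (a) negatively with instances on which, for small $\tau$, any solver that returns a KKT point solves the relaxation globally (Theorem 3).

Thirdly, we give a worst-case bound for the complete method that holds for every schedule and every start with bounded multipliers (Theorem 4). We also show that the orders in Theorems 1 and 2 are sharp for the class of steps that we analyze (Proposition 2).

Section 2 describes the problem and the method. Section 3 treats arbitrary data, and Section 4 presents the instances. The longer proofs are in the appendices.

**Notations.** The norm $\|\cdot\|$ is the maximum norm, $[n]=\{1,\dots,n\}$, and $\mathbf e_j$ is the $j$-th unit vector. Minima and the product $\circ$ are componentwise. The symbol $\Delta$ denotes the change of a quantity in one step.

## 2 The relaxed problem and its KKT residual

We use the model of [1, 2]. There are $\ell=Km_1$ points $(x_i,y_i)$ in $K$ folds, with $y_i=\pm1$. The last entry of $x_i\in\mathbb R^n$ is $1$, and we put $a_i=y_ix_i$. The hyperparameters $(C,\overline w)$ range over a compact box with nonempty interior and positive lower bounds. The *exact classifier* of fold $t$ solves

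$$\min_{-\overline w\le w\le \overline w}\ \tfrac12\|w\|_2^2+C\sum_i\max(1-a_i^\top w,0),$$

where the sum runs over the $m_2$ points outside fold $t$. The cross-validation error $E(C,\overline w)$ is the fraction of points with negative margin $a_i^\top w$ under the classifier of their own fold. Thus a zero margin is not an error.

Let $A$ and $B$ be block diagonal. Their $t$-th blocks have as rows the vectors $a_i^\top$ inside and outside fold $t$, respectively. For $v=(C,\overline w,\zeta,z,\alpha,\xi,\beta,\gamma)$, put

$$w=(w^1;\dots;w^K)=B^\top\alpha+\beta-\gamma,\qquad r=Aw,\qquad s=\mathbf 1-\zeta .$$

The complementarity functions $H$ and $G$ have six blocks, in which $\overline w$ is repeated for each fold:

| block | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $H$ | $\zeta$ | $z$ | $\alpha$ | $\xi$ | $\beta$ | $\gamma$ |
| $G$ | $r+z$ | $s$ | $Bw-\mathbf 1+\xi$ | $C\mathbf 1-\alpha$ | $\overline w+w$ | $\overline w-w$ |

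Write the hyperparameter box as $g(v)\ge0$. The relaxed problem is

$$\min\ f(v)=\tfrac1\ell\mathbf 1^\top\zeta\quad\text{s.t.}\quad c(v):=(g;G;H)(v)\ge0,\quad G(v)\circ H(v)\le\tau\mathbf 1. \tag{NLP-$\tau$}$$

The case $\tau=0$ is the MPEC. At its feasible points, $w^t$ is the exact classifier and $z=\max(-r,0)$. Moreover, $\zeta_i=1$ if $r_i<0$, and $\zeta_i=0$ if $r_i>0$. For every $v$ we have

$$z_i+\zeta_ir_i=z_is_i+\zeta_iG_{1,i}. \tag{1}$$

From now on $\tau>0$. Let $\mathcal L=f-\lambda^\top c+\mu^\top(G\circ H-\tau\mathbf 1)$, where $\lambda=(\lambda^g;\lambda^G;\lambda^H)$. As in [1], the KKT system is $F_\tau(X)=0$ for $X=(v,\lambda,\mu,u)$ in the polyhedron $\mathcal D=\{X: c(v),\lambda,\mu,u\ge0\}$, with

$$F_\tau(X)=\big(\nabla_v\mathcal L;\ \ u+G\circ H-\tau\mathbf 1;\ \ \min\{\lambda,c(v)\};\ \ \min\{\mu,u\}\big).$$

We call $\|F_\tau(X)\|$ the *residual*. If $X\in\mathcal D$ has residual at most $\rho$, two rules follow directly.

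- **(R1)** If $c_i(v)>\rho$, then $\lambda_i\le\rho$.
- **(R2)** Always $G_iH_i\le\tau+\rho$. If $\mu_i>\rho$, then $G_iH_i\ge\tau-2\rho$.

Dropping the index of a validation point, its two stationarity rows are

$$\partial_\zeta\mathcal L=\tfrac1\ell-\lambda^H_1+\mu_1G_1+\lambda^G_2-\mu_2z,\qquad \partial_z\mathcal L=-\lambda^G_1+\mu_1\zeta-\lambda_2^H+\mu_2s. \tag{2}$$

We say that $X$ *counts* the points of $\mathcal M(X)=\{i:\zeta_i>1/2\}$.

An inner iteration of GRLPN at $X$, with $F=F_\tau(X)\ne0$, picks $\mathcal J$ in Clarke's Jacobian $\partial F_\tau(X)$ and solves the linear program

$$\min_{\nu,d}\ \nu\quad\text{s.t.}\quad\|F+\mathcal Jd\|\le\nu\|F\|^2,\quad\|d\|\le\nu\|F\|,\quad X+d\in\mathcal D. \tag{3}$$

It then moves along $d$ with a step size in $(0,1]$ that does not increase the residual. When the residual is at most $\epsilon_k$, the outer loop replaces $\tau_k$ by a smaller $\tau_{k+1}$ and keeps $X$. We need only a few properties of this iteration.

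**Definition 1.** A step from $X\in\mathcal D$ to $X^+\in\mathcal D$ is *$\rho$-admissible* if both points have residual at most $\rho$ and $\|F_\tau(X)+\mathcal J(X^+-X)\|\le\rho$ for some $\mathcal J\in\partial F_\tau(X)$.

The pair $(1/\|F\|,0)$ is feasible in (3), an observation that underlies [11]. Hence every solution satisfies $\|d\|\le1$ and $\|F+\mathcal Jd\|\le\|F\|$. By convexity, *every LP–Newton step has length at most one and is $\rho$-admissible for each $\rho\ge\|F\|$*. Our results thus hold for all choices of $\mathcal J$, of the solution of (3), and of the line search parameters.

Next we describe two ways to start from given hyperparameters.

**Definition 2.** Take a feasible point of the MPEC with hyperparameters $(C,\overline w)$ and with $\zeta_i=0$ whenever $r_i=0$. Put $\mu_{2,i}=1/(\ell z_i)$ if $r_i<0$, put $\lambda^H_{1,i}=1/\ell$ otherwise, and let all other multipliers vanish.

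1. Setting $u=\frac\tau2\mathbf 1$ gives an *exact lift* of $(C,\overline w)$.
2. Suppose that $\delta:=\min\{|r_i|:r_i<0\}>2\tau$. Replacing $\zeta_i$ by $1-\tau/z_i$ when $r_i<0$, and setting $u=\tau\mathbf 1-G\circ H$, gives a *relaxed lift*.

A relaxed lift consists of the exact classifiers and the best $\zeta$ that (NLP-$\tau$) allows for them. Both lifts count exactly the misclassified points. By (2), an exact lift has residual $\tau/2$. At a relaxed lift, the only nonzero rows are $\partial_{z_i}\mathcal L=\tau/(\ell z_i^2)$ for $r_i<0$, so its residual is $\tau/(\ell\delta^2)$.

In particular, a tolerance of $\tau/2$ or more can be met at every choice of hyperparameters.

## 3 Lower bounds for arbitrary data

We begin by showing that a counted point with a small margin needs a large multiplier, and that admissible steps cannot jump over the small margins.

**Lemma 1.** *Let $X\in\mathcal D$ have residual at most $\rho\le1/(4\ell)$, and let $h\ge\tau+\rho$.*

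*(a) If $\zeta_i>\rho$, then $\mu_{2,i}z_i\ge1/(2\ell)$. If also $\rho\le\tau/4$, then $z_i>\rho$.*

*(b) If $z_i\ge8h$, then $\zeta_i\ge7/8$ and $r_i\le-6z_i/7$.*

*(c) If $z_i\ge8h$ at one end of a $\rho$-admissible step, then $\zeta_i>1/2$ at the other end.*

**Proof.** (a) By (R1), $\lambda_{1,i}^H\le\rho$, so (2) gives $\mu_{2,i}z_i\ge1/\ell-2\rho$. If $z_i\le\rho\le\tau/4$, then (R2) gives $\mu_{2,i}\le\rho$. This would imply $\mu_{2,i}z_i\le\rho^2<1/(2\ell)$.

(b) By (R2), $s_i\le1/8$, and then $r_i+z_i\le8h/7\le z_i/7$.

(c) At $X^+$, the row $u_{2,i}+z_is_i-\tau$ differs from its linearization by $\Delta z_i\Delta s_i$. Hence $|\Delta z_i\Delta\zeta_i|\le2\rho$. If $\zeta_i\le1/2$ at the other end, then $z_i\le2h$ there. By (b), $|\Delta z_i\Delta\zeta_i|\ge6h\cdot\frac38>2\rho$, a contradiction. ∎

**Theorem 1.** *Let $X^0$ be an iterate of GRLPN with current parameter $\tau$, and suppose that $\tau+\|F_\tau(X^0)\|\le h\le1/(4\ell)$. Let $i\in\mathcal M(X^0)$. For every relaxation schedule and all stopping tests, the iterate obtained after $T$ further linear programs counts $i$ and has $r_i<0$ whenever*

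$$T\le\frac1{16\ell h}-\mu^0_{2,i}.$$

**Proof.** Lowering $\tau$ raises the residual by at most the same amount. Thus $\tau+\|F_\tau(X)\|$ never increases, and Lemma 1 applies throughout with $\rho=h-\tau$ for the current $\tau$. Steps have length at most one, so $\mu_{2,i}\le1/(16\ell h)$ during the first $T$ steps. If such an iterate counts $i$, then $z_i\ge8h$ by Lemma 1(a). Hence $r_i<0$ by (b), and the next iterate counts $i$ by (c). The claim follows by induction. ∎

For an exact lift of any hyperparameters and $\tau\le1/(6\ell)$, the bound reads

$$\frac1{24\ell\tau}-\frac1{\ell|r_i|}.$$

Theorem 1 uses the unit bound on the step length, which can be removed by rescaling (3). The next two results allow steps of any length. They are proved in Appendices A and B.

**Proposition 1.** *Let $0<\rho\le\min\{\tau/4,1/(4\ell)\}$. If a sequence of $\rho$-admissible steps starts with $20\tau\le z_i\le1/2$, then $r_i<0$ during its first $1/(7\sqrt{\ell\rho})$ steps.*

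For example, take a relaxed lift with $2/\sqrt\ell\le\delta\le1/2$ and $\tau\le\delta^2/20$. Correcting the misclassified point of smallest absolute margin then takes more than $\delta/(7\sqrt\tau)$ steps.

**Theorem 2.** *For every data set and hyperparameter box there are $\kappa,\overline\tau>0$ with the following property. If $\tau\le\overline\tau$, then $\mathcal M(X)$ is constant along every sequence of $\kappa\tau$-admissible steps. At every iterate, the points of this set are misclassified by the exact classifiers for the current hyperparameters.*

No constraint qualification is assumed. If the sequence starts from a relaxed lift, then $E$ never falls below its initial value. The theorem concerns one inner loop. It extends to the rest of the run if

$$\epsilon_k+\tau_k-\tau_{k+1}\le\kappa\tau_{k+1}\quad\text{for all }k, \tag{4}$$

because each later inner loop then also starts with residual at most $\kappa$ times its parameter.

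## 4 Instances on which the method fails

Theorem 2 would be harmless if residuals below $\kappa\tau$ occurred only near KKT points. We now show that they can occur over nearly the whole hyperparameter box.

Let $p,N\ge1$ be integers, and let $L>0$ be such that $NL$ is an integer. Put $n=p+2$ and $K=3$. We list the vectors $a=yx$, whose last entry is the label. Each fold consists of:

- for each $j\in[p]$, $N$ copies of $L(\mathbf e_j-\mathbf e_{p+1})+(-1)^j\mathbf e_n$, the points of *type $j$*;
- $2pNL+2$ copies of each of $\frac14\mathbf e_{p+1}\pm\mathbf e_n$, the *anchors*;
- the two points $\mathbf e_{p+1}\pm\mathbf e_n$.

Thus $\ell=3\big(pN(1+4L)+6\big)$. Given $0<\eta\le1/\ell$ and $1<b\le2$, the hyperparameter box is

$$\ell\le C\le2\ell,\qquad1\le\overline w_j\le b\quad(j\in[p]),$$

$$2-3\eta\le\overline w_{p+1}\le2-2\eta,\qquad L\eta/2\le\overline w_n\le L\eta .$$

These instances are regular. Each training set has at least two support vectors and one non-support vector of each label, as assumed in [1]. Strict complementarity and the MPEC linear independence constraint qualification hold at all feasible points with nonzero validation margins. These facts and the results of this section are proved in Appendix C.

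**Theorem 3.** *Take $\eta=1/\ell$, $b=2$ and $0<\tau\le1/(10N)$. Put*

$$\kappa=\frac N{81\ell},\qquad\kappa_0=\frac1{100N\ell(L+1)^2}.$$

*(a) The minimum of $E$ is zero. Every $X\in\mathcal D$ with residual $\rho<\kappa_0\tau$ satisfies $\zeta\le\rho\mathbf 1$. In particular, every KKT point of (NLP-$\tau$) is a global minimizer with value zero, and every accumulation point of such points as $\tau\downarrow0$ has $E=0$.*

*(b) Start from a relaxed lift of hyperparameters with $\overline w_j\le2-10/(L\sqrt N)$ for all $j\in[p]$. Its residual is at most $\kappa\tau$. Every iterate of every sequence of $\kappa\tau$-admissible steps from it, in particular of the inner loop of GRLPN, satisfies*

$$E(C,\overline w)=\frac{pN}{pN(1+4L)+6}\qquad\text{and}\qquad\|F_\tau(X)\|\ge\kappa_0\tau .$$

*This value of $E$ is its maximum over the hyperparameter box.*

The initial hyperparameters in (b) fill at least the fraction $1-10p/(L\sqrt N)$ of the box.

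**Example 1.** Fix $p$, let $L=1/500$, and let $N$ be a sufficiently large multiple of $500$. Then both this fraction and the error in (b) exceed 99%. For $\tau\le1/(10N)$, any solver that returns a KKT point attains the value zero, while the LP–Newton loop stays at an error above 99%.

**Example 2.** Let $N=1$ and $L=100p$. Then (b) covers at least 90% of the box and all $\tau\le0.1$. This includes the initial parameter $\tau_0=0.1$ used in [1].

Consequently, if the tolerance is any function $\epsilon(\tau)=o(\tau)$ and $\tau_0$ is small enough, the first inner loop never meets its test from these starts. Under (4), part (b) holds for the whole run, so some inner loop never meets its test if $\epsilon_k=o(\tau_k)$. The local convergence theorem of [1] therefore cannot be extended to global convergence to a KKT point. The attainment of the tolerances $O(\tau_k^2)$ must remain an assumption.

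One may try to avoid these traps by choosing another start or a faster schedule. The next bound applies to all such choices.

**Theorem 4.** *Take $p=N=L=1$, so that $\ell=33$ and $n=3$. Let $0<\eta\le1/33$ and $b=2-8\eta$. From every $X^0\in\mathcal D$ and under every relaxation schedule, GRLPN solves at least*

$$\frac1{726\,\eta}-\|\mu^0\|$$

*linear programs before it reaches a point with $\|F_\tau(X)\|<\tau/13200$ for some $\tau\le\eta$.*

With $\eta=\tau=10^{-8}$ and $\|\mu^0\|\le1$, reaching the tolerance $\tau^2$ takes more than $10^5$ linear programs. The bound is exponential in the number of digits of $\eta$.

To close this section, we examine the limits of our arguments.

**Proposition 2.** *In the instance of Theorem 3, let $p=L=1$ and $\tau\le1/\ell$. From an exact lift with $\overline w_1=1$, there is a sequence of at most $10/(\ell\tau)$ steps, each $\tau/2$-admissible and of length at most one, that ends with $\zeta=0$.*

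Thus the order $1/(\ell h)$ in Theorem 1 is exact for admissible steps of length at most one, and Theorem 2 is false with $\kappa=1/2$. The steps in Proposition 2 need not be LP–Newton steps.

## 5 Conclusions

For the relaxed SVC problem, reducing the KKT residual conflicts with reducing the cross-validation error. For every data set, correcting a counted point is slow when $\tau$ and the residual are small. It is impossible within an inner loop below the thresholds of Theorem 2. On the instances of Theorem 3, every KKT point is globally optimal, so the failure lies with the subproblem solver. This suggests a globalization that also uses the objective function.

We have not shown permanent failure for a fast schedule with loose early tolerances; Theorems 1 and 4 give finite bounds in that case. We also make no claim about the experiments in [1]. Their tolerance $10^{-2}$ does not force the small residuals studied here: when $\ell\ge100$, every feasible point of (NLP-$\tau$) meets it with zero multipliers.

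## Appendix A: Proof of Proposition 1

Put $h=\tau+\rho\le5\tau/4$ and drop the index $i$. Consider a step that starts with $10\tau\le z\le1$. Then $h\le1/8$ and $z\ge8h$. By Lemma 1, both ends satisfy $\zeta>1/2$ and $z>\rho$. Hence, at both ends,

$$\lambda_1^H\le\rho,\qquad\lambda_2^H\le\rho,\qquad G_1\le2h\le1/4.$$

Both ends also satisfy $\mu_1\le6\rho$. Indeed, if $\mu_1>\rho$, then $G_1>\rho$ by (R2), so $\lambda_1^G\le\rho$, and (2) gives $\mu_1\zeta\le3\rho$.

At the start, $\mu_2\ge1/(2\ell)>\rho$, so $s>\rho\ge\lambda_2^G$ by (R2) and (R1). The linearization of the row $\min\{\lambda_2^G,s\}$ is therefore $\lambda_2^G$. Admissibility gives $\lambda_2^G\le\rho$ at the end as well.

By (2), the product $\pi=\mu_2z$ lies in $[1/\ell-2\rho,\ 1/\ell+3.5\rho]$ at both ends. The row $\partial_\zeta\mathcal L$ differs from its linearization by $\Delta\mu_1\Delta G_1-\Delta\mu_2\Delta z$. Consequently, $|\Delta\mu_2\Delta z|\le2\rho+1.5\rho$.

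Let $x\in(0,1]$ be the ratio of the smaller to the larger value of $z$. Let $\pi'$ and $\pi''$ be the values of $\pi$ at these two ends, in that order. Then

$$-\Delta\mu_2\Delta z=\pi'\frac{(1-x)^2}{x}+(\pi'-\pi'')(1-x).$$

Since $\pi'\ge1/(2\ell)$ and $|\pi'-\pi''|\le5.5\rho$, we obtain

$$(\ln x)^2\le\frac{(1-x)^2}x\le18\ell\rho .$$

As $\sqrt{18}/7<\ln2$, induction shows that $z$ stays within a factor two of its initial value for $1/(7\sqrt{\ell\rho})$ steps. It thus stays in $[10\tau,1]$, and Lemma 1(b) gives $r<0$. ∎

## Appendix B: Proof of Theorem 2

We first bound the multipliers of the product constraints.

**Lemma 2.** *There are $\kappa\in(0,1/4]$ and $\overline\tau,\Lambda>0$ such that $\|\mu\|\le\Lambda$ whenever $X\in\mathcal D$, $\tau\le\overline\tau$ and $\|F_\tau(X)\|\le\kappa\tau$.*

**Proof.** The set $V=\{v:c(v)\ge0,\ G\circ H\le2\cdot\mathbf 1\}$ is compact. Indeed, the affine constraints bound $C,\overline w,\zeta,\alpha,w$, and hence $\beta-\gamma$. Identity (1) bounds $z$. Adding the products in blocks 3 and 4, and in blocks 5 and 6, gives componentwise

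$$C\xi+\alpha\circ(Bw-\mathbf 1)\le4,\qquad\overline w\circ(\beta+\gamma)+w\circ(\beta-\gamma)\le4 .$$

These inequalities bound $\xi,\beta,\gamma$.

Let $X$ have residual at most $\rho\le\tau\le1$, so that $v\in V$. For any $v'$, multiplying $\nabla_v\mathcal L$ by $v-v'$ gives

$$\lambda^\top c(v')+\sum_i\mu_iS_i\le f(v')-f(v)+\lambda^\top c(v)+\rho\|v-v'\|_1, \tag{5}$$

where

$$S_i=2G_i(v)H_i(v)-G_i(v)H_i(v')-G_i(v')H_i(v).$$

We apply (5) twice.

*Step one.* We use the classical bound from a Slater point. Choose $v'$ with interior hyperparameters, $\zeta=\frac12\mathbf 1$, $z=\mathbf 1$, $\alpha=\frac C2\mathbf 1$, $\xi=2\cdot\mathbf 1$, and $\beta,\gamma>0$ such that $w=0$. Then $c(v')\ge2\omega\mathbf 1$ for some $\omega>0$. The residual bound gives

$$\lambda^\top c(v)\le\rho\big(\|\lambda\|_1+\|c(v)\|_1\big).$$

For $\rho\le\omega$, inequality (5) and compactness now yield $\|\lambda\|_1=O(1+\|\mu\|_1)$. Hence

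$$\lambda^\top c(v)\le D\rho(1+\|\mu\|_1) \tag{6}$$

for a constant $D>0$ depending only on the instance. Put $\kappa=\min\{1/4,1/(8D)\}$.

*Step two.* If the lemma fails for this $\kappa$, there is a sequence with $\tau\to0$, residual at most $\rho=\kappa\tau$, and $\|\mu\|_1\to\infty$. We may assume that $v\to v^*$, and $v^*$ is feasible for the MPEC.

For each member of the sequence, let $v'$ agree with $v^*$, except that $\zeta_i'=\zeta_i$ whenever $r_i^*=0$. Then $c(v')\ge0$. Since $z_i^*>0$ when $r_i^*<0$, rule (R2) gives

$$f(v')-f(v)\le\frac1\ell\sum_{i:\,r_i^*<0}s_i=O(\tau).$$

Eventually $S_i\ge G_iH_i/2$ for every pair. There are three cases.

- For the two pairs of a validation point with zero margin at $v^*$, direct substitution gives $S_i=G_iH_i$.
- For any other pair with $G_i^*=H_i^*=0$, we have $S_i=2G_iH_i$.
- If $H_i^*>0$, then $G_i^*=0$ and $S_i=G_i(2H_i-H_i^*)$, where $H_i\to H_i^*$. The case $G_i^*>0$ is symmetric.

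By (R2), $\mu_iG_iH_i\ge\frac\tau2(\mu_i-\rho)$ for all $i$. Inserting these estimates and (6) into (5) gives

$$\frac\tau4\|\mu\|_1\le O(\tau)+\frac\tau8\|\mu\|_1 .$$

This contradicts $\|\mu\|_1\to\infty$. ∎

**Proof of Theorem 2.** Put $\rho=\kappa\tau$ and $h=\tau+\rho$. Decrease $\overline\tau$ so that $\rho\le1/(4\ell)$ and $8h\le1/(2\ell\Lambda)$. By Lemmas 1(a) and 2, every counted point has $z_i\ge1/(2\ell\Lambda)\ge8h$. Lemma 1(c), applied in both directions, shows that the two ends of an admissible step count the same points.

By Lemma 1(b), these points have $r_i\le-3/(7\ell\Lambda)$. In fold $t$, the pair $(w^t,\xi^t)$ is feasible for the training problem in slack form. The multipliers $(\alpha^t,C\mathbf 1-\alpha^t,\beta^t,\gamma^t)$ are nonnegative and satisfy its stationarity equations. The duality gap is therefore the sum of $2(m_2+n)$ products, each at most $h$.

By strong convexity, $w^t$ is within Euclidean distance $2\sqrt{(m_2+n)h}$ of the exact classifier. After a further decrease of $\overline\tau$, the exact margins of the counted points are negative. ∎

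## Appendix C: Proofs of the results in Section 4

Throughout, we use $NL\ge1$ and $L\eta\le L/\ell\le1/(12N)$. We first locate the relaxed classifiers.

**Lemma 3.** *Suppose that $c(v)\ge0$ and that all products $G_iH_i$ are at most $\ell\eta/8$. Then the following hold in each fold.*

*(a) For $j\le p+1$, we have $\gamma_j\ge\ell$ and $\overline w_j-\eta/8\le w_j\le\overline w_j$.*

*(b) Every training point of type $j$ has $\xi_i\ge1/2$, and every validation point of type $j$ satisfies*

$$L(\overline w_j-2+\eta/2)\le r_i\le L(\overline w_j-2+5\eta)\le5/12. \tag{7}$$

*(c) All other validation points have $r_i>0$, and every validation point has $z_i\le L+1$.*

**Proof.** All products are at most $1/8$. An anchor has margin at most $1/2+1/12$. As a training point, it therefore has $\xi_i\ge5/12$ and $\alpha_i\ge C-1$. Hence

$$(B^\top\alpha)_{p+1}\ge2(pNL+1)(C-1)-2pNLC\ge\ell+2 .$$

Since $\gamma=B^\top\alpha+\beta-w$, we get $\gamma_{p+1}\ge\ell$. The product bound in block 6 gives the rest of (a) for $j=p+1$.

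This yields the upper bound (7) for the margin of any point of type $j$. Such training points thus have $\xi_i\ge1/2$ and $\alpha_i\ge C-1$. It follows that $(B^\top\alpha)_j\ge2NL(C-1)\ge\ell+2$, which gives (a) for $j\le p$ and then the lower bound (7).

The other margins are at least $(2-4\eta)/4-1/12>0$. Finally, all $r_i\ge-L$, so (1) gives $z_i\le L+1/4$. ∎

We can now verify the regularity claims. At a feasible point of the MPEC, anchors and points of type $j$ have $\alpha_i=C$ and $\xi_i>0$. The remaining points have margin above one, so $\alpha_i=\xi_i=0$. For $j\le p+1$, we have $\gamma_j>0$ and $\beta_j=0$. Moreover, $(B^\top\alpha)_n\in\{0,-2CN\}$, so either $w_n=0$ or $\beta_n>0$. If all validation margins are nonzero, strict complementarity therefore holds.

The active components of $G$ and $H$ then form a square linear system in the variables other than $(C,\overline w)$. It determines successively $\alpha$, $(\beta,\gamma)$, $\xi$ and $(\zeta,z)$. Their gradients, together with those of the active hyperparameter bounds, are thus linearly independent.

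The next lemma is the main estimate.

**Lemma 4.** *Let $X\in\mathcal D$ have residual at most $\rho\le\min\{\tau/8,1/(4\ell)\}$, where $\tau+\rho\le\ell\eta/8$. If $\zeta_i>\rho$, then*

$$\tau\le100N\ell\rho z_i^2, \tag{8}$$

*or else $i$ has some type $j$, with $r_i<0$ and $\overline w_j\ge b-\rho$.*

**Proof.** Lemma 3 applies by (R2). Put

$$P=\lambda^G-\mu\circ H,\qquad Q=\lambda^H-\mu\circ G,\qquad q=A^\top P_1+B^\top P_3+P_5-P_6 .$$

Up to sign, the rows of $\nabla_v\mathcal L$ for $z,\xi,\beta,\gamma,\overline w$ are

$$P_1+Q_2,\quad P_3+Q_4,\quad q+Q_5,\quad q-Q_6,\quad\sum_{t=1}^3(P_5^t+P_6^t)+\lambda^{lb}-\lambda^{ub}. \tag{9}$$

Here $\lambda^{lb}$ and $\lambda^{ub}$ belong to the bounds on $\overline w$. Every entry in (9) has absolute value at most $\rho$. In particular, by (R1), every validation point $i'$ satisfies

$$P_{1,i'}\ge\mu_{2,i'}s_{i'}-2\rho\qquad\text{if }z_{i'}>\rho. \tag{10}$$

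*Step one: reduction.* By Lemma 1(a), $\mu_{2,i}z_i\ge1/(2\ell)$ and $z_i>\rho$. If $\mu_{2,i}\le\rho$, then $2\ell\rho z_i\ge1$ and $z_i\ge2$, which gives (8). Otherwise $z_is_i\ge3\tau/4$ by (R2), so

$$\mu_{2,i}s_i\ge\frac{3\tau}{8\ell z_i^2}.$$

It then suffices to prove that $\mu_{2,i}s_i\le32N\rho$.

If $G_{1,i}>\rho$, then $P_{1,i}\le\rho$, and (10) gives this bound. Otherwise $r_i\le\rho-z_i<0$, so $i$ has some type $j$. We may assume that $\overline w_j<b-\rho$, and then $\lambda_j^{ub}\le\rho$.

*Step two: bounds for feature $j$.* We establish four estimates, valid in each fold.

- Each validation point $i'$ of type $j$ has $P_{1,i'}\ge-2\rho$. For $z_{i'}>\rho$, this follows from (10). For $z_{i'}\le\rho$, Lemma 1(a) gives $\zeta_{i'}\le\rho$, and (7) gives $G_{1,i'}\le1$. Then $\mu_{1,i'}\le\rho$ by (R2), so $P_{1,i'}\ge-\rho$.
- Each training point $i'$ of type $j$ has $\xi_{i'}>\rho$. Hence $Q_{4,i'}\le\rho$ and $P_{3,i'}\ge-2\rho$.
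- Since $\gamma_j>\rho$, we have $Q_{6,j}\le\rho$ and $q_j\le2\rho$.
- We have $P_{5,j}\ge-\rho$. To see this, note that $1\le G_{5,j}\le4$, so $\beta_j\le1/8$. If $\mu_{5,j}>\rho$, then $\beta_j\ge3\tau/16>\rho$ and $\lambda^H_{5,j}\le\rho$. In that case (9) gives $\mu_{5,j}G_{5,j}\le q_j+2\rho\le4\rho$. So always $\mu_{5,j}\le4\rho$, and $P_{5,j}\ge-\mu_{5,j}\beta_j\ge-\rho$.

*Step three: summation.* In each fold,

$$P_{5,j}+P_{6,j}=(A^\top P_1)_j+(B^\top P_3)_j+2P_{5,j}-q_j .$$

Only points of type $j$ have a nonzero $j$-th entry, and this entry is $L$. Over the three folds, they occur $3N$ times in validation and $6N$ times in training. We sum over the folds, use (10) for $i$ itself, and apply the last row of (9). This gives

$$2\rho\ge L(\mu_{2,i}s_i-6N\rho)-12NL\rho-12\rho .$$

Therefore $\mu_{2,i}s_i\le18N\rho+14\rho/L\le32N\rho$. ∎

**Proof of Theorem 3.** Let $\rho\le\min\{\tau/8,1/(4\ell)\}$. Then $h=\tau+\rho\le9/80<\ell\eta/8$, so Lemma 4 applies. Its second alternative is impossible, because $r_i<0$ and (7) imply $\overline w_j<2-\eta/2<b-\rho$. Thus (8) holds whenever $\zeta_i>\rho$.

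(a) If all $\overline w_j=2$, Lemma 3 shows that all margins are positive, so $E=0$. If $\rho<\kappa_0\tau$, then (8) contradicts $z_i\le L+1$. Hence $\zeta\le\rho\mathbf 1$. KKT points thus have $\zeta=0$. Their accumulation points are feasible for the MPEC with $\zeta=0$, and so have no negative margin.

(b) By (7), every point of type $j$ initially has margin at most

$$-\frac{10}{\sqrt N}+\frac5{12N}\le-\frac9{\sqrt N}.$$

The relaxed lift is therefore defined, counts all these points, and has residual at most $\rho:=\kappa\tau$. This $\rho$ is at most $\min\{\tau/8,1/(4\ell)\}$.

At any iterate that counts $i$, inequality (8) gives

$$z_i\ge\frac9{10N}\ge9\tau\ge8h.$$

By Lemma 1(c), the next iterate counts $i$ as well. So all points of every type $j$ are counted forever, and (a) gives the lower bound on the residual.

By Lemma 1(b), these points have $r_i\le-27/(35N)$. Both $r_i$ and the exact margin at the same hyperparameters lie in the interval (7), whose length is $9L\eta/2\le3/(8N)$. The exact margin is therefore negative. All other points are classified correctly for all hyperparameters. This gives the stated value of $E$ and its maximality.

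The induction remains valid when $\tau$ decreases, as long as the residual is at most $\kappa\tau$. This proves the extension under (4). ∎

**Proof of Theorem 4.** Let $\tau\le\eta$, and let $X$ have residual $\rho<\tau/13200$. Then Lemmas 3 and 4 apply. For a validation point $i$ of type 1, (7) gives $z_i\ge-r_i\ge3\eta$. Hence $\zeta_i>1/2$ by (R2).

Since $z_i\le2$, inequality (8) fails. Therefore $\overline w_1\ge b-\rho$, and (7) gives $r_i\ge-8\eta$. By (1),

$$z_i\le8\eta+2(\tau+\rho)\le11\eta .$$

Lemma 1(a) now yields $\mu_{2,i}\ge1/(726\eta)$. Each linear program changes this multiplier by at most one, and outer updates leave it unchanged. ∎

**Proof of Proposition 2.** By uniqueness of the exact classifier, all validation points of type 1 have the same value $z^0$ at the lift. By (7), $z^0\in[0.8,1]$. Put $M=2/(\ell\tau)\ge2$. Keep $u=\frac\tau2\mathbf 1$, and move these points simultaneously along three segments.

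1. Raise $\mu_2$ from $1/(\ell z^0)$ to $M$, with $\lambda_2^G=\mu_2z^0-1/\ell$.
2. Raise $\overline w_1$ through feasible points of the MPEC until $z=\tau/2$, with $\lambda_2^G=Mz-1/\ell$. By the description following Lemma 3, $v$ is affine in $\overline w_1$, and each of its coordinates changes by at most one. At the end, $\lambda_2^G=0$.
3. Raise $s$ from $0$ to $1$, with $\lambda_2^H=Ms$.

Along this path, (2) shows that $\nabla_v\mathcal L=0$. The product rows lie in $[-\tau/2,0]$, and the minimum rows lie in $[0,\tau/2]$. On each segment the smooth rows are affine, because no product has two varying factors.

Split the third segment where $Ms=\tau/2$. On each of the resulting four pieces, every minimum is attained by one fixed argument. If $\mathcal J$ selects these arguments, the linearization is exact, so every step within a piece is $\tau/2$-admissible. Each of the three segments has length at most $M$. Hence $3M+4\le10/(\ell\tau)$ steps of length at most one suffice. ∎
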